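# The Limits of Observation Clustering in CVaR-based POMDPs: Tight Worst-Case Query Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering future observations lets a POMDP planner replace many posterior beliefs by a few abstract ones. It comes with strong guarantees under the expectation operator and has also been proposed for Conditional Value at Risk (CVaR). We determine how much it can save in the worst case. Our planner learns about the $M$ posteriors of an action by forming abstract beliefs, and its clusters may be overlapping, weighted, randomized and adaptive. Consider a state-dependent or Shannon entropy reward of range $D$, a risk level $\alpha\le 1/2$, a failure probability $\delta\le 1/3$, and an error $\varepsilon$ below a small constant times $D$. We prove that evaluating CVaR takes $\Theta(\min\{M,\,D^2\log(1/\delta)/(\alpha\varepsilon^2)\})$ abstract beliefs. Sampling or enumerating the original posteriors attains this order, so clustering gains at most a constant factor. For deterministic guarantees with state-dependent rewards, equiprobable observations and $\varepsilon<D/4$, the optimal number is $M-\lfloor 8\alpha M\varepsilon/D\rfloor$, up to one belief. The main tool is a lower bound for estimating the sum of the largest entries of a bounded vector from exact adaptive linear measurements.

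## 1 Intro

An autonomous agent with noisy sensors must account for the observations it may receive before it commits to an action. The partially observable Markov decision process (POMDP) [1] describes this problem through beliefs, which are distributions over the hidden state. Each possible observation leads to a different posterior belief. Forming these beliefs and evaluating their rewards is a major part of the cost of online planning.

Simplification reduces this cost while bounding the resulting error. Barenboim and Indelman [2] merge observations into clusters of size $K$ and evaluate one abstract belief per cluster. This preserves the expected state-dependent reward exactly and changes the expected entropy by at most $\log K$.

An expectation, however, says little about unfavorable outcomes, which has motivated simplification under risk measures. Zhitnikov and Indelman [3] treat Value at Risk. Nutov and Indelman [4] study the CVaR risk envelope, propagate lightweight reward bounds through CVaR, and propose observation clustering with a $\log K$ guarantee. Pariente and Indelman [5,6] bound CVaR through the discrepancy between an original and a simplified belief transition model. These works analyze particular simplifications. They leave open whether a better way of clustering could make risk-averse evaluation cheap.

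The natural baseline uses no clusters. It either enumerates all $M$ observations or samples $O(D^2\log(1/\delta)/(\alpha\varepsilon^2))$ of them [7,8]. Lower bounds for sampling do not apply to clustering, because one abstract belief carries exact information about many posteriors. An adaptive planner might, for instance, find the risky observations by group testing.

The closest lower bounds concern the sum of the $k$ largest entries of an $n$-dimensional vector in a data stream. Błasiok et al. [9] show that it needs $n/k$ bits of memory, up to logarithmic factors. Lin, Nguyen and Woodruff [10] obtain a bound of order $\varepsilon^{-2}n/k$ bits for relative error $\varepsilon$, a constant number of passes and constant failure probability. Such bounds do not limit exact measurements, since one real linear measurement can determine a bounded integer vector. Lower bounds for real measurements in sparse recovery [11] and in nonadaptive moment estimation [12] hide spikes in Gaussian noise. We also hide spikes in noise, but beliefs are bounded, and shrinking Gaussian noise to fit a bounded range would cost logarithmic factors.

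In this work we show that the baseline is optimal in the worst case. The cost we count is the number of beliefs formed or, in a second model, the number of entropy evaluations. To our knowledge, the underlying bound for exact adaptive linear measurements, which is tight jointly in the dimension, tail size, accuracy and failure probability, is also new.

Our contributions are the following. (a) For $\alpha\le1/2$ and small $\varepsilon/D$, we determine the number of abstract beliefs needed to evaluate CVaR up to absolute constants, for state-dependent and entropy rewards. The lower bound already holds for choosing between two actions. (b) For state-dependent rewards we extend this to all $\alpha<1$, which shows that clustering helps by more than a constant only as $\alpha\to1$. (c) For deterministic guarantees with state-dependent rewards, equiprobable observations, $\alpha\le 1/2$ and $\varepsilon<D/4$, we find the optimal number up to one belief. We also show that the $\log K$ upper bound in [4] does not hold as stated, and that no other clustering scheme in our model restores it.

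## 2 Preliminaries and notations

### 2.1 POMDP

Consider a POMDP with $N\ge2$ states, $M$ observations, transition model $T(x'\mid x,a)$, observation model $Z(z\mid x)$ and belief-dependent reward $r$. Fix the current belief and an action, and let $b^-$ be the predicted belief. The observation probabilities and posteriors are
$$p_z=\sum_x Z(z\mid x)b^-(x),\qquad b_z(x)=\frac{Z(z\mid x)b^-(x)}{p_z}.$$
We call $(p_z,b_z)_{z=1}^M$ an *instance*. Every such family comes from a POMDP: take $T(\cdot\mid x,a)=b^-=\sum_zp_zb_z$ and $Z(z\mid x)=p_zb_z(x)/b^-(x)$ on the support of $b^-$.

A *state-dependent* reward is $r(b)=\mathbb E_{x\sim b}[r(x)]$, with range $D=\max_xr(x)-\min_xr(x)>0$. An *entropy* reward is $r=\mathcal H$ or $r=-\mathcal H$, where $\mathcal H$ is Shannon entropy, with range $D=\log N$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Conditional Value at Risk and the Risk Envelope

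The myopic value of the action is
$$V=CVaR_\alpha(r(b_z))=\min\Big\{\sum_zp_z\xi_z\,r(b_z):\ 0\le\xi_z\le\tfrac1\alpha,\ \sum_zp_z\xi_z=1\Big\}.$$
For $y\in\mathbb R^n$ and a real number $0<k\le n$, define
$$\mathrm{Top}_k(y)=\max\Big\{\langle\xi,y\rangle:\ \xi\in[0,1]^n,\ \sum_i\xi_i=k\Big\}=\min_\tau\Big\{k\tau+\sum_i(y_i-\tau)_+\Big\}.\tag{1}$$
The second expression is the Rockafellar–Uryasev formula [13]. For equiprobable observations, $V=-\mathrm{Top}_{\alpha M}\big((-r(b_z))_z\big)/(\alpha M)$.

## 3 Approach

### 3.1 A General Model of Observation Clustering

A weight vector $w$ defines an abstract observation with likelihood $\bar Z_w(x)=\sum_zw_zZ(z\mid x)$. Its unnormalized posterior is
$$\bar Z_w\,b^-=\sum_zw_zp_zb_z.\tag{2}$$
A planner knows $r$, $\alpha$ and $(p_z)$. It learns about the posteriors through *queries*: it chooses any $w\in\mathbb R^M$ and receives the whole vector (2) exactly. Queries may depend on earlier answers and on random bits, through Borel rules. All other computation is free.

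Weights $1/K$ on a cluster give the abstract model of [2,4]. The unit vector $e_z$ gives an original posterior, and the all-ones vector gives $b^-$. Adaptive refinement of clusters is included. So is any lightweight reward bound computed from a queried belief.

Let $Q(\varepsilon,\delta)$ be the least $m$ such that some planner, using at most $m$ queries, outputs $\hat V$ with $\mathbb P(|\hat V-V|>\varepsilon)\le\delta$ on every instance. In the easier *choice problem*, the planner is told the value $\theta$ of a fallback action. Whenever $|V-\theta|\ge2\varepsilon$, it must select the better action with probability at least $1-\delta$.

For comparison, we first record that queries are powerful under the expectation operator.

**Lemma 1.** *One query determines the expectation of a state-dependent reward. For equiprobable observations and any $N$, the expected entropy can be evaluated to error $\varepsilon$, with failure probability $\delta$, using $1+\lceil\log^2M\,\log(2/\delta)/(2\varepsilon^2)\rceil$ queries.*

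*Proof.* The first expectation is $r(b^-)$, as in [2]. The second is $\mathcal H(b^-)-\mathbb E_z\,\mathrm{KL}(b_z\|b^-)$. Since $b_z\le Mb^-$, each divergence lies in $[0,\log M]$. Sample $z$ and apply Hoeffding's inequality. □

### 3.2 From Abstract Beliefs to Linear Measurements

Let $\gamma\le1/20$ be the positive absolute constant fixed in Appendix A.1. A *profile* is a continuously differentiable function $\varphi:[0,3]\to\mathbb R$ with $\varphi(0)=0$ and $|\varphi'-1|\le\gamma$. We apply profiles to vectors coordinatewise.

**Lemma 2.** *For a state-dependent or entropy reward of range $D$, there are an affine family of beliefs $b(y)$, $y\in[0,3]$, a profile $\varphi$ and a number $s\ge\gamma D/30$ such that $r(b(y))=r(b(0))-s\varphi(y)$.*

*Proof.* For a state-dependent reward, move mass $y/3$ from the best state to the worst. Then $\varphi(y)=y$ and $s=D/3$.

For $r=-\mathcal H$, put mass $1-\vartheta$ on one state and spread mass $\vartheta$ evenly over the others. The entropy is
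$$g(\vartheta)=\vartheta\log(N-1)-\vartheta\log\vartheta-(1-\vartheta)\log(1-\vartheta).\tag{3}$$
We have $g'(1/8)=\log(7(N-1))\ge\max\{1,\log N\}$, and $|g''|\le10$ on $[1/8,1/4]$. So $\vartheta=1/8+\gamma y/30$ and $s=\gamma g'(1/8)/30$ work. For $r=\mathcal H$, traverse the same segment backwards, which gives the profile $\varphi(3)-\varphi(3-y)$. □

Given $y\in[0,3]^M$, take $p_z=1/M$ and $b_z=b(y_z)$. The answer (2) is then determined by the single number $\langle w,y\rangle$, while
$$V=r(b(0))-\frac{s}{\alpha M}\,\mathrm{Top}_{\alpha M}(\varphi(y)).\tag{4}$$

### 3.3 Probabilistic Guarantees

Our main result is that clustering cannot improve on the baseline by more than a constant factor.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $r$ be a state-dependent or entropy reward of range $D$. For all $M\ge1$, $0<\alpha\le1/2$, $0<\delta\le1/3$ and $0<\varepsilon\le cD$,*
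$$c\,\min\Big\{M,\frac{D^2\log(1/\delta)}{\alpha\varepsilon^2}\Big\}\ \le\ Q(\varepsilon,\delta)\ \le\ C\,\min\Big\{M,\frac{D^2\log(1/\delta)}{\alpha\varepsilon^2}\Big\}.$$
*The lower bound holds already for the choice problem with equiprobable observations. The upper bound queries only original posteriors.*

The proof is given in Appendices A.1 and A.2.

Theorem 1 and Lemma 1 separate the two objectives exponentially. Fix $\alpha,\varepsilon,\delta$, let $M$ grow, and take $\log N\ge\sqrt M$. With equiprobable observations, the expected entropy needs $O(\log^2M)$ abstract beliefs and its CVaR needs $\Omega(M)$.

For state-dependent rewards we can follow the transition between the two objectives.

**Corollary 1.** *For a state-dependent reward, $0<\alpha<1$, $0<\delta\le1/3$ and $0<\varepsilon\le c(1-\alpha)D$,*
$$Q(\varepsilon,\delta)=\Theta\Big(\min\Big\{M,\ \frac{1-\alpha}{\alpha}\cdot\frac{D^2\log(1/\delta)}{\varepsilon^2}\Big\}\Big).$$

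*Proof.* Only $\alpha>1/2$ needs an argument. We have
$$\alpha\,CVaR_\alpha(r)=\mathbb E[r]+(1-\alpha)\,CVaR_{1-\alpha}(-r).$$
By Lemma 1, the problem is equivalent, up to one query, to that for $-r$ at level $1-\alpha$ and error $\alpha\varepsilon/(1-\alpha)$. Both problems need at least one query, as we may assume $c<1/2$. Apply Theorem 1. □

### 3.4 Deterministic Guarantees

The guarantees sought in [2,4] are deterministic. Let $Q_{\det}(\varepsilon)$ be the least number of queries with which a deterministic planner achieves error at most $\varepsilon$ on all instances with $M$ equiprobable observations.

**Theorem 2.** *Let $0<\alpha\le1/2$.*

*(a) For a state-dependent reward of range $D$ and $0<\varepsilon<D/4$,*
$$M-\Big\lfloor\frac{8\alpha M\varepsilon}{D}\Big\rfloor\ \le\ Q_{\det}(\varepsilon)\ \le\ M-\Big\lfloor\frac{8\alpha M\varepsilon}{D}\Big\rfloor+1.$$
*The upper bound forms one cluster and leaves all other observations unmerged.*

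*(b) For an entropy reward, if $4\varepsilon+2\log2<\log(N-1)$, then*
$$Q_{\det}(\varepsilon)\ge M\Big(1-\frac{\alpha(8\varepsilon+4\log2)}{\log(N-1)}\Big).$$

The proof is given in Appendix A.3.

For example, with $\alpha=0.05$ and $\varepsilon=D/20$, part (a) requires at least $0.98M$ beliefs.

Part (b) conflicts with Theorem 2 of [4], which states that clustering increases the CVaR of entropy by an amount between $0$ and $\log K$. That would give error $\frac12\log K$ from $M/K$ queries, for every $N$. The following example shows that the stated upper bound fails.

Take $\alpha=1/2$ and two equiprobable observations. Let one posterior be a point mass and the other be uniform on the remaining $N-1\ge2$ states. The CVaR of entropy is $0$. After the two observations are merged it is $\log2+\frac12\log(N-1)$, which exceeds $\log 2$. Equation (5) below shows that the example also applies to the particle estimator used in [4]. By part (b), changing the clusters does not help: for fixed $M$ and $\varepsilon$, all $M$ queries are needed once $N$ is large.

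### 3.5 Entropy Evaluations and Longer Horizons

In [2,4] the expensive operation is evaluating differential entropy. Our bounds also hold when the observation model is known and the planner pays for entropy values.

Let the state space consist of $M$ disjoint intervals of length $e^D$, and let the observation report the interval that contains the state. The predicted belief puts mass $1/M$ uniformly on an unknown subinterval of the $z$-th interval, of length $e^{y_z}$ with $y_z\in[0,D]$. For a probability vector $w$, the differential entropy of $\sum_zw_zb_z$ is
$$-\sum_zw_z\log w_z+\langle w,y\rangle.\tag{5}$$

The estimator of Boers et al. [14] returns the same number. Take prior particles with weights $q_i$ whose transition densities are uniform on disjoint sets of lengths $e^{y_i}$. With likelihoods $Z_i$, the estimator is $\log\sum_iZ_iq_i-\sum_iw_i\log(Z_iq_ie^{-y_i})$, where $w_i\propto Z_iq_i$. This equals (5). For $y=0$ it is the Shannon entropy of the posterior weights.

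**Corollary 2.** *In this family, let the reward be plus or minus differential entropy, and suppose the planner learns about $y$ only by evaluating (5) at mixtures of its choice. Then Theorems 1 and 2(a), under the same parameter restrictions, hold for the number of entropy evaluations.*

*Proof.* By (5), an evaluation is equivalent to the measurement $\langle w,y\rangle$, and the rewards are $\pm y_z$. After rescaling, this is the problem to which the proofs for state-dependent rewards reduce. Their upper bounds use only single coordinates and one cluster average. □

The lower bounds also extend to a horizon $L$. Freeze the state after the first step and make later observations uninformative. The return is then a constant plus $L\,r(b_z)$, so the bounds apply with $\varepsilon/L$ in place of $\varepsilon$.

## 4 Conclusion

We determined the worst-case number of abstract beliefs needed to evaluate CVaR accurately at risk levels up to $1/2$. For state-dependent and entropy rewards, adaptive and randomized clustering saves at most a constant factor over sampling or enumeration. For deterministic guarantees with state-dependent rewards and equiprobable observations, the fraction saved is essentially $8\alpha\varepsilon/D$.

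These results count beliefs or entropy evaluations, and we did not optimize the constants in Theorem 1. They leave two routes to acceleration open. One is to reduce the cost of each belief, as lightweight reward bounds and simplified models do. The other is to exploit known structure, such as smooth dependence of the posterior on the observation.

## A Appendix

### A.1 A Lower Bound for Adaptive Linear Measurements

**Proposition 1.** *There are positive absolute constants $\beta,\gamma,k_0,c_4,c_5,C_2,C_3$ such that the following holds for randomized algorithms that make at most $\beta n$ exact adaptive linear measurements of $y\in[0,3]^n$.*

*(a) Let $\varphi$ be a profile, $k_0\le k\le\beta n$ and $C_2\sqrt k\le t\le c_4k$. There is a $\theta$ such that every algorithm for distinguishing*
$$\mathrm{Top}_k(\varphi(y))\ge\theta+t\qquad\text{from}\qquad\mathrm{Top}_k(\varphi(y))\le\theta-t$$
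*errs on some such input with probability at least $\exp(-C_3t^2/k)$.*

*(b) For every $n\ge1$, every algorithm for distinguishing $\max_iy_i\le1$ from $\max_iy_i\ge2$ errs on some such input with probability at least $c_5$.*

The hard input has about $k$ spikes in bounded noise. We first show that one more spike can be inserted almost anywhere without changing the answers (Lemma 4). From this we deduce that some unmeasured direction is well aligned with the spikes, even though the measurements are adaptive (Lemma 5). We then move the input both ways along such a direction (Lemma 6).

Showing that fluctuations of order $\sqrt k$ survive the algorithm follows the approach to Gap-Hamming bounds [15]. Using two opposite shifts to cancel first-order changes of a density comes from proofs of the Mermin–Wagner theorem [16,17].

**Fibers.** We use input distributions that do not depend on the algorithm, so by averaging it suffices to treat deterministic algorithms. Extend the algorithm arbitrarily to $\mathbb R^n$. By Gram–Schmidt and by adding unused measurements, we may assume that it makes exactly $m\le\beta n$ orthonormal measurements.

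Let $P=P(y)$ be the orthogonal projection onto their span, and let $E=E(y)=\ker P$. By induction on the measurements, every input in $y+E(y)$ produces the same run as $y$. These affine subspaces partition $\mathbb R^n$, and we call them *fibers*.

**Lemma 3.** *Let $F$ be a Borel injection from an open set $O\subseteq\mathbb R^n$ into $\mathbb R^n$ with $F(y)\in y+E(y)$. Suppose that $F$ is continuously differentiable along each fiber, with Jacobian $J>0$ there. Then $\int_Og(F(y))J(y)\,dy\le\int g(y)\,dy$ for every Borel $g\ge0$.*

*Proof.* Complete the measurement directions to an orthonormal basis $a_1,\dots,a_n$, where $a_j$ is a Borel function of $\langle a_1,y\rangle,\dots,\langle a_{j-1},y\rangle$. The map $y\mapsto(\langle a_j,y\rangle)_j$ is a bijection. It preserves Lebesgue measure by repeated use of Fubini's theorem, since $a_j$ is constant once the earlier coordinates are fixed. In these coordinates a fiber is obtained by fixing the first $m$ entries. Apply the usual change of variables on each fiber. □

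**The input distribution.** Independently for each $j$, draw $0<\ell_j<u_j<h_j<1$ with density proportional to
$$\ell_j^4\,(u_j-\ell_j)^4\,(h_j-u_j)^4\,(1-h_j)^4.$$
The four gaps are $\mathrm{Dirichlet}(5,5,5,5)$. The density of $u$ and its conditional density given $(\ell,h)$ are therefore
$$f(u)\propto\prod_j\big(u_j(1-u_j)\big)^9,\qquad \nu(u)\propto\prod_j(u_j-\ell_j)_+^4(h_j-u_j)_+^4.$$
Independently, put each index in a set $S$ with probability $k/n$. The input is
$$y=2\cdot\mathbf 1_S+u.$$
It determines both $S$ and $u$. The variables $\ell,h$ are used only in the analysis.

Set
$$d_j=\min\{u_j-\ell_j,\ h_j-u_j\},\qquad\omega_j=\min\{\ell_j,\ 1-h_j\}.$$
Then $\omega_j\le\min\{u_j,1-u_j\}\le1/2$. Each gap is $\mathrm{Beta}(5,15)$ and has a finite inverse fourth moment. By Markov's inequality there is an absolute $C_0\ge1$ such that the event
$$\mathcal T=\Big\{\sum_j(d_j^{-4}+\omega_j^{-4})\le C_0n\Big\}$$
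has probability at least $1/2$. Fix $\beta=2^{-14}/C_0$.

Define the *insertion map* $F_i(y)=y+2(I-P)e_i$. It translates each fiber within itself, so Lemma 3 applies with $J=1$. For $i\notin S$,
$$F_i(y)=2\cdot\mathbf 1_{S\cup\{i\}}+(u-2Pe_i).$$

**Lemma 4.** *There is an absolute $c_1\in(0,1)$ such that, on $\mathcal T$, all but at most $n/4$ indices $i$ satisfy $\nu(u-2Pe_i)\ge c_1\nu(u)$.*

*Proof.* Let $\sigma_i^2=\sum_j4P_{ij}^2/d_j^2$. We have $\sum_iP_{ij}^2=P_{jj}\le1$ and $\sum_jP_{jj}=m$. By Cauchy–Schwarz,
$$\sum_i\sigma_i^2=4\sum_jP_{jj}d_j^{-2}\le4\sqrt{mC_0n}\le n/32.$$
So at most $n/8$ indices have $\sigma_i>1/2$.

Let $g_j=(u_j-\ell_j)^{-1}-(h_j-u_j)^{-1}$. Then $\|Pg\|^2\le\sum_jd_j^{-2}\le C_0n$, so at most $n/8$ indices have $|(Pg)_i|>\sqrt{8C_0}$.

For any remaining index, use $\log(1+a)\ge a-a^2$ for $|a|\le1/2$:
$$\log\frac{\nu(u-2Pe_i)}{\nu(u)}=4\sum_j\Big[\log\Big(1-\frac{2P_{ij}}{u_j-\ell_j}\Big)+\log\Big(1+\frac{2P_{ij}}{h_j-u_j}\Big)\Big]\ge-8(Pg)_i-8\sigma_i^2.$$
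Take $c_1=\exp(-8\sqrt{8C_0}-2)$. □

Write $\|v\|_\omega^2=\sum_jv_j^2/\omega_j^2$, so that $\|v\|_\omega\ge2\|v\|$. For given $E$ and $\omega$, define
$$\Phi(S)=\max\Big\{\langle\mathbf 1_S,v\rangle-\tfrac12\|v\|_\omega^2:\ v\in E,\ |v_j|\le\omega_j\text{ for all }j\Big\},\tag{6}$$
and let $v(S)$ be the unique maximizer. This quantity measures how far the spikes can be raised without changing any answer.

**Lemma 5.** *There is an absolute $c_3\in(0,1/8)$ such that $\mathbb P(\Phi(S)\ge c_3k)\ge c_3^2$ whenever $1\le k\le\beta n$.*

*Proof.* Write $v=v(S)$. Scaling $v$ down preserves feasibility, so optimality gives
$$\|v\|_\omega^2\le\langle\mathbf 1_S,v\rangle\le\tfrac12\sqrt{|S|}\,\|v\|_\omega.$$
Consequently,
$$\|v\|_\omega^2\le|S|/4,\qquad\|v\|^2\le|S|/16,\qquad 2\|v\|^2\le\Phi(S)\le|S|/4.\tag{7}$$
Let $\omega_0=(8C_0)^{-1/4}$ and $c_2=\omega_0^2/8$. We claim that on $\mathcal T\cap\{|S|\le2k\}$, all but at most $n/4$ indices satisfy
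$$i\notin S\quad\text{and}\quad v(S\cup\{i\})_i\ge c_2,\tag{8}$$
where $E$ and $\omega$ are held fixed.

Let $E'$ consist of the vectors of $E$ that vanish wherever $|v_j|>\omega_j/2$. By (7) there are at most $|S|$ such coordinates, so $E'$ has codimension at most $3\beta n$. Let $\Omega=\mathrm{diag}(\omega)$, and let $\Pi$ be the orthogonal projection onto $\Omega^{-1}E'$. Discard the following indices:

- those in $S$, at most $2\beta n$;
- those with $\Pi_{ii}<1/2$, at most $6\beta n$ because $\mathrm{tr}(I-\Pi)\le3\beta n$;
- those with $\omega_i<\omega_0$, at most $n/8$ on $\mathcal T$;
- those with $|v_i|>c_2$, at most $|S|/(16c_2^2)\le64C_0\beta n$ by (7).

These total at most $n/4$. For a remaining index $i$, put $q=\omega_i\Omega\Pi e_i\in E'$. Then $|q_j|\le\omega_j/2$ for all $j$, so both $v+q$ and $v-q$ are feasible in (6). Optimality gives $\langle\mathbf 1_S,q\rangle=\sum_jv_jq_j/\omega_j^2$. Also $q_i=\|q\|_\omega^2=\omega_i^2\Pi_{ii}$. Testing (6) for $S\cup\{i\}$ with $v+q$ yields
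$$\Phi(S\cup\{i\})\ge\Phi(S)+v_i+\tfrac12\omega_i^2\Pi_{ii}\ge\Phi(S)+c_2.$$
Testing (6) for $S$ with $v(S\cup\{i\})$ yields $\Phi(S)\ge\Phi(S\cup\{i\})-v(S\cup\{i\})_i$. Together these prove (8).

The event $\mathcal T\cap\{|S|\le2k\}$ has probability at least $1/4$, by independence and Markov's inequality. On it, at least $n/2$ indices satisfy both (8) and the conclusion of Lemma 4. Call such indices *good*.

Condition on $(\ell,h)$. If $i$ is good at $y$, then $F_i(y)$ has the same $E$ and $\omega$ as $y$, and its spike set is $S\cup\{i\}$. Its maximizer therefore has $i$-th entry at least $c_2$. Moreover, the conditional density at $F_i(y)$ is at least $c_1k/n$ times that at $y$. Apply Lemma 3 and average over $(\ell,h)$:
$$\sum_i\mathbb P\big(v(S)_i\ge c_2\big)\ge\frac{c_1k}{n}\sum_i\mathbb P(i\text{ is good})\ge\frac{c_1k}{8}.$$
By (7), $\mathbb E\Phi\ge2c_3k$ with $c_3=c_1c_2^2/8$, and $\mathbb E\Phi^2\le(k^2+k)/16\le k^2$. The lemma follows from $\mathbb E\Phi\le c_3k+\sqrt{\mathbb E\Phi^2\cdot\mathbb P(\Phi\ge c_3k)}$. □

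We now fix $\gamma=c_3/8$.

**Lemma 6.** *For $0<\lambda\le1$ there are Borel functions $\zeta(y)\in E(y)$ and $\Lambda^\pm(y)>0$ such that $y^\pm=y\pm\zeta$ lie in $2\cdot\mathbf 1_S+(0,1)^n$ and:*

*(i) $\|\zeta\|\le\lambda\sqrt{|S|}/8$ and $\langle\mathbf 1_S,\zeta\rangle\ge\lambda\Phi(S)/8$;*

*(ii) $\mathbb E[\Lambda^\pm\,\mathbf 1\{y^\pm\in A\}]\le\mathbb P(y\in A)$ for every Borel set $A$ and each sign;*

*(iii) $\Lambda^+\Lambda^-\ge\exp(-2\lambda^2|S|)$.*

*Proof.* Let $\Psi(u)=-\sum_j\log(u_j(1-u_j))$, so that $f\propto e^{-9\Psi}$. Put
$$\Delta(\zeta)=\Psi(u+\zeta)+\Psi(u-\zeta)-2\Psi(u)=-\sum_j\log\Big[\Big(1-\frac{\zeta_j^2}{u_j^2}\Big)\Big(1-\frac{\zeta_j^2}{(1-u_j)^2}\Big)\Big].$$
Define $\zeta$ to maximize $\lambda\langle\mathbf 1_S,\zeta\rangle-\Delta(\zeta)$ over $\zeta\in E$ with $u^\pm=u\pm\zeta\in(0,1)^n$. The objective is strictly concave and tends to $-\infty$ at the boundary, so it has a unique interior maximizer. This maximizer depends only on $y$.

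*Part (i).* We have $\Delta(\zeta)\ge8\|\zeta\|^2$. Comparison with the zero vector gives
$$8\|\zeta\|^2\le\Delta(\zeta)\le\lambda\langle\mathbf 1_S,\zeta\rangle\le\lambda\sqrt{|S|}\,\|\zeta\|.$$
This proves the first bound, and also
$$\Delta(\zeta)\le\lambda^2|S|/8.\tag{9}$$
Next compare with $\zeta_0=\lambda v(S)/8$, which is feasible because $\omega_j\le\min\{u_j,1-u_j\}$. Since $-\log(1-a)\le2a$ on $[0,1/2]$, we have $\Delta(\zeta_0)\le4\|\zeta_0\|_\omega^2$. The objective at $\zeta_0$ is therefore at least $\lambda^2\Phi(S)/8$. As $\Delta\ge0$, the second bound follows.

*Part (ii).* Fix a fiber and $S$. Let the columns of $W$ be an orthonormal basis of $E$, chosen in a Borel way. Stationarity reads
$$W^\top\nabla\Psi(u^+)-W^\top\nabla\Psi(u^-)=\lambda W^\top\mathbf 1_S.\tag{10}$$
By strict convexity, $W^\top\nabla\Psi$ is injective on $(u+E)\cap(0,1)^n$. Hence either of $u^\pm$ determines the other, and so determines their midpoint $u$. The maps $y\mapsto y^\pm$ preserve the fiber and $S$, so they are globally injective.

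Let $H_\pm=W^\top\nabla^2\Psi(u^\pm)W$ and $\bar H=(H_++H_-)/2$. These matrices are positive definite. By the implicit function theorem, $\zeta$ is smooth in $(u,W)$, so the maps are Borel and smooth along fibers. Let $A_\pm$ be their derivatives along the fiber, in the basis $W$. Equation (10) gives $H_+A_+=H_-A_-$, and $A_++A_-=2I$. The Jacobians are thus
$$J^\pm=\det A_\pm=\det H_\mp/\det\bar H.$$
Set $\Lambda^\pm=J^\pm f(u^\pm)/f(u)$. Lemma 3 gives (ii).

*Part (iii).* The number
$$\sqrt{J^+J^-}=\frac{\sqrt{\det H_+\det H_-}}{\det\bar H}$$
is the squared Hellinger affinity of the centered Gaussians with covariances $H_+$ and $H_-$. These are the images under $W^\top$ of Gaussians with independent coordinates of variances
$$\chi_j^\pm=(u_j^\pm)^{-2}+(1-u_j^\pm)^{-2}.$$
Applying a common map cannot decrease Hellinger affinity, so
$$\sqrt{J^+J^-}\ge\prod_j\frac{2\sqrt{\chi_j^+\chi_j^-}}{\chi_j^++\chi_j^-}.$$
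Let $\rho_j=|\zeta_j|/\min\{u_j,1-u_j\}<1$. Both $\chi_j^+/\chi_j^-$ and its inverse are at most $\big((1+\rho_j)/(1-\rho_j)\big)^2$. So the $j$-th factor is at least
$$\frac{1-\rho_j^2}{1+\rho_j^2}\ge(1-\rho_j^2)^2.$$
Since $\prod_j(1-\rho_j^2)\ge e^{-\Delta(\zeta)}$, we get $J^+J^-\ge e^{-4\Delta(\zeta)}$. Finally $f(u^+)f(u^-)/f(u)^2=e^{-9\Delta(\zeta)}$. Thus $\Lambda^+\Lambda^-\ge e^{-13\Delta(\zeta)}$, and (9) gives (iii). □

**Proof of Proposition 1(a).** Put
$$C_1=\sqrt8/c_3,\qquad C_2=8C_1,\qquad c_4=c_3/32,\qquad\lambda=\frac{32t}{c_3k}\le1.$$
Let $G(y)=\sum_{i\in S}\varphi(y_i)$ and $\theta=\mathbb EG$. Note that $\theta$ does not depend on the algorithm. Let $\mathcal G$ be the event on which
$$\Phi(S)\ge c_3k,\qquad\big||S|-k\big|\le C_1\sqrt k,\qquad|G-\theta|\le4C_1\sqrt k,\qquad\Lambda^+\le C_1^2,\qquad\Lambda^-\le C_1^2.$$
We have $\mathrm{Var}|S|\le k$, and $\mathrm{Var}\,G\le16k$ because $0\le\varphi\le4$. Lemma 6(ii) gives $\mathbb E\Lambda^\pm\le1$. Each of the last four conditions therefore fails with probability at most $C_1^{-2}=c_3^2/8$. By Lemma 5, $\mathbb P(\mathcal G)\ge c_3^2/2$. Take $k_0\ge C_1^2$, so that $|S|\le2k$ on $\mathcal G$.

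Work on $\mathcal G$ and write $U(y)=\mathrm{Top}_k(\varphi(y))$. Throughout the box $2\cdot\mathbf 1_S+(0,1)^n$, the coordinates in $S$ are the largest. So $U$ is obtained from $G$ by adding mass $k-|S|$ on the largest other entries, or by removing mass $|S|-k$ from the smallest entries in $S$. In either case, $U-G$ is a maximum of linear forms in $\varphi(y)$ whose coefficient vectors have entries in $[-1,1]$ and $\ell_1$ norm $\big||S|-k\big|$.

It follows that $|U-G|\le4C_1\sqrt k$, and that $U-G$ is $2\sqrt{C_1}\,k^{1/4}$-Lipschitz on the box. In particular $|U(y)-\theta|\le8C_1\sqrt k\le t$. By Lemma 6(i),
$$\begin{aligned}\pm\big(U(y^\pm)-U(y)\big)&\ge\langle\mathbf 1_S,\zeta\rangle-\gamma\sqrt{|S|}\,\|\zeta\|-2\sqrt{C_1}\,k^{1/4}\|\zeta\|\\&\ge\frac{\lambda k}{8}\big(c_3-2\gamma-3\sqrt{C_1}\,k^{-1/4}\big)\ \ge\ \frac{\lambda c_3k}{16}=2t,\end{aligned}$$
provided $k_0$ is large enough. Thus $U(y^+)\ge\theta+t$ and $U(y^-)\le\theta-t$.

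The two inputs lie in one fiber and receive the same answer. At least one of them therefore belongs to the set $\mathcal E$ of inputs on which the algorithm errs. On $\mathcal G$, Lemma 6(iii) gives $\Lambda^\pm\ge e^{-4\lambda^2k}/C_1^2$. By Lemma 6(ii),
$$2\,\mathbb P(y\in\mathcal E)\ge\mathbb E\big[\Lambda^+\mathbf 1\{y^+\in\mathcal E\}+\Lambda^-\mathbf 1\{y^-\in\mathcal E\}\big]\ge\frac{c_3^2}{2C_1^2}\,e^{-4\lambda^2k}.$$
Here $\lambda^2k=(32/c_3)^2t^2/k$ and $t^2/k\ge1$, so the error probability is at least $\exp(-C_3t^2/k)$ for an absolute $C_3$. □

**Proof of Proposition 1(b).** With equal probabilities, use the input $u$ or the input $u+2e_i$ with $i$ uniform. Let $\pi_0$ and $\pi_1$ be the two conditional error probabilities.

Given $(\ell,h)$, the density of $u+2e_i$ at the point $F_i(u)$ is $\nu(u-2Pe_i)$. The algorithm gives the same answer on $u$ and $F_i(u)$. By Lemmas 3 and 4,
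$$\pi_1\ge\tfrac34c_1\,\mathbb P(\mathcal T\text{ holds and the answer on }u\text{ is correct})\ge\tfrac34c_1\big(\tfrac12-\pi_0\big).$$
Hence $(\pi_0+\pi_1)/2\ge3c_1/16$, which we take as $c_5$. □

### A.2 Proof of Theorem 1

**Lower bound**

Suppose that $m$ queries solve the choice problem. Take $s$ and $\varphi$ from Lemma 2, and put
$$\kappa=\alpha M,\qquad\eta=2\varepsilon/s,\qquad k_*=\min\{\kappa,\ \eta^{-2}\log(1/\delta)\}.$$
By (4), for every threshold, $m$ linear measurements decide whether $\mathrm{Top}_\kappa(\varphi(\cdot))$ is at least $\eta\kappa$ above it or at least $\eta\kappa$ below it. Since $s\ge\gamma D/30$, it suffices to prove $m=\Omega(k_*/\alpha)$.

For odd $R$, a majority of $R$ independent runs uses $Rm$ measurements and errs with probability at most
$$\big(4\delta(1-\delta)\big)^{R/2}\le\delta^{R/20},\tag{11}$$
because $4\delta(1-\delta)\le\delta^{1/10}$ for $\delta\le1/3$.

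Let $\kappa_0$ be a sufficiently large absolute constant. Choose $c$ small enough that $\varepsilon\le cD$ implies $\eta\le\min\{1/(20\kappa_0),\ c_4\beta/16\}$.

*Case 1: $\kappa\ge\kappa_0$.* Then $k_*\ge\kappa_0$. Define
$$B=\lceil\kappa/k_*\rceil,\qquad n=\lfloor M/(2B)\rfloor,\qquad j=\lceil\kappa-\beta\alpha nB\rceil,\qquad k=(\kappa-j)/B.$$
Since $B\le2\kappa/k_*$, we have $n\ge k_*/(8\alpha)$. Also $\beta\alpha n-1<k\le\beta\alpha n$. For large $\kappa_0$ this gives
$$\beta k_*/16\le k\le\beta n,\qquad k\ge\max\{k_0,(C_2/c_4)^2\},\qquad0\le j\le\kappa\le M/2.$$

From $y\in[0,3]^n$, build $\tilde y\in[0,3]^M$ with $B$ copies of each coordinate, $j$ entries equal to $3$, and zeros elsewhere. A measurement of $\tilde y$ costs one measurement of $y$, and
$$\mathrm{Top}_\kappa(\varphi(\tilde y))=j\varphi(3)+B\,\mathrm{Top}_k(\varphi(y)).$$
Let $t=\max\{\eta k_*,C_2\sqrt k\}$. Then $Bt\ge\eta\kappa$, so the planner solves the problem of Proposition 1(a). Moreover $t\le c_4k$ and
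$$t^2/k\le(16/\beta+C_2^2)\log(1/\delta).$$
Every algorithm with at most $\beta n$ measurements therefore errs with probability at least $\delta^{C'}$, for an absolute $C'$. Take an odd constant $R>20C'$ in (11). It follows that $Rm>\beta n\ge\beta k_*/(8\alpha)$.

*Case 2: $\kappa<\kappa_0$.* Let $j=\max\{0,\lceil\kappa-3/2\rceil\}$, $k=\kappa-j$ and $n=M-j\ge M/2$. Then $\kappa/(2\kappa_0)\le k\le3/2$. Append $j$ entries equal to $3$ to $y\in[0,3]^n$. The tail sum of the resulting vector is $j\varphi(3)+\mathrm{Top}_k(\varphi(y))$.

If $\max_iy_i\le1$, then $\mathrm{Top}_k(\varphi(y))\le1.05k$. If $\max_iy_i\ge2$, then $\mathrm{Top}_k(\varphi(y))\ge1.9\min\{k,1\}\ge1.25k$. Since $0.1k\ge\eta\kappa$, the planner distinguishes the two cases. Take an odd constant $R$ with $3^{-R/20}<c_5$. Proposition 1(b) and (11) give $Rm>\beta M/2\ge\beta k_*/(2\alpha)$.

**Upper bound**

Querying every posterior gives $V$ exactly with $M$ queries. The sampling rate is known [7,8], and we include a short proof that allows atoms.

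Rescale $-r(b_z)$ to a variable $Y\in[0,1]$, where $z\sim p$. Let $\tau_*\in[0,1]$ be a $(1-\alpha)$-quantile of $Y$. Let $\xi=\xi(Y)\in[0,1/\alpha]$ have mean one, with $\xi=1/\alpha$ above $\tau_*$ and $\xi=0$ below it. The quantity to be estimated is $\tau_*+\mathbb E[\xi(Y-\tau_*)]$.

Write $\hat{\mathbb E}$ for the average over $n$ independent samples, and set
$$\hat A=\min_{\tau\in[0,1]}\Big\{\tau+\tfrac1\alpha\hat{\mathbb E}(Y-\tau)_+\Big\},\qquad A=\tau_*+\hat{\mathbb E}[\xi(Y-\tau_*)].$$
Taking $\tau=\tau_*$ gives $\hat A\le A$. The inequality $(Y-\tau)_+/\alpha\ge\xi(Y-\tau)$ gives $\hat A\ge A-|1-\hat{\mathbb E}\xi|$.

Since $\mathbb E\xi^2\le1/\alpha$, both $A$ and $\hat{\mathbb E}\xi$ have variance at most $1/(\alpha n)$, and $A$ is unbiased. The expected error of $\hat A$ is thus at most $2/\sqrt{\alpha n}$. With $n=\lceil256D^2/(\alpha\varepsilon^2)\rceil$, the resulting estimate of $V$ has error above $\varepsilon$ with probability at most $1/8$. The median of $O(\log(1/\delta))$ independent estimates has the required confidence. □

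### A.3 Proof of Theorem 2

Write $\kappa=\alpha M\le M/2$.

**Lower bound**

Use posteriors on the segment between the best and the worst state, parametrized so that $r(b_z)=\text{const}-Dy_z/2$ with $y\in[-1,1]^M$. Run a planner with $m<M$ queries on $y=0$. Its measurements have a common kernel $E$ of dimension at least $d=M-m$.

We use the extreme point argument from the theory of widths of cubes [18]. Let $v$ be an extreme point of $E\cap[-1,1]^M$. At least $d$ of its coordinates equal $\pm1$. Otherwise a nonzero vector of $E$ would vanish on all those coordinates, and $v$ could be moved both ways along it. Let $n_+$ and $n_-$ count the coordinates equal to $1$ and $-1$. We claim that
$$\max\{\mathrm{Top}_\kappa(v),\ \mathrm{Top}_\kappa(-v)\}\ge\min\{d/2,\ \kappa\}.\tag{12}$$

This is immediate if $\max\{n_+,n_-\}\ge\kappa$. Otherwise let $\mu$ be a median of the coordinates of $v$. Replacing $v$ by $-v$ if necessary, assume $\mu\ge0$. Since $\kappa\le M/2$,
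$$\mathrm{Top}_\kappa(v)\ge n_++(\kappa-n_+)\mu,\qquad\mathrm{Top}_\kappa(-v)\ge n_--(\kappa-n_-)\mu.$$
If $n_+\ge n_-$, the first bound is at least $d/2$. If $n_+<n_-$, the two bounds sum to $n_++n_-+\mu(n_--n_+)\ge d$. This proves (12).

The inputs $0$, $v$ and $-v$ produce the same output. Therefore
$$\frac{D}{2\kappa}\min\{d/2,\kappa\}\le2\varepsilon<\frac D2.$$
This forces $d\le8\kappa\varepsilon/D$, which is the lower bound in (a).

For (b), use the beliefs in (3) with $\vartheta\in[0,1]$. Their entropy differs by at most $\frac12\log2$ from the affine function $\vartheta\log(N-1)+\frac12\log2$. Changing all rewards by at most some amount changes CVaR by at most that amount. Apply the preceding argument with range $\log(N-1)$ and error $\varepsilon+\frac12\log2$.

**Upper bound**

Let $K=\lfloor8\kappa\varepsilon/D\rfloor\le M$. If $K=0$, query all posteriors. Otherwise merge any $K$ observations and query the rest individually, for a total of $M-K+1$ queries.

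Rescale the negative rewards to $y\in[0,1]^M$. Because the reward is linear in the belief, the planner knows the vector $\bar y$ obtained by replacing the merged coordinates by their mean $\mu$. Convexity and symmetry give $\mathrm{Top}_\kappa(\bar y)\le\mathrm{Top}_\kappa(y)$.

Let $\tau\in[0,1]$ attain the minimum in (1) for $\bar y$. Since $(y_z-\tau)_+\le(1-\tau)y_z$,
$$\mathrm{Top}_\kappa(y)-\mathrm{Top}_\kappa(\bar y)\le K\big[(1-\tau)\mu-(\mu-\tau)_+\big]\le K\tau(1-\tau)\le K/4.$$
So $V$ lies in a known interval of length $DK/(4\kappa)\le2\varepsilon$, and the planner outputs its midpoint. □
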